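# Linearized Bregman Iteration on a Tapped Delay Line: A Sharp Sample Threshold for Sparse System Identification

Claude

*Autonomous unpublished manuscript*

***Abstract*—We analyze sparse system identification by linearized Bregman iteration when the input vectors come from a tapped delay line driven by white Gaussian noise. No independence assumption is made. For a system with $n$ taps, of which $s\le n^{1-\theta}$ are non-zero, we prove that $(2+\epsilon)s\log(n/s)$ consecutive noiseless outputs suffice for exact identification, and that the iteration fails with $(2-\epsilon)s\log(n/s)$. This holds for arbitrary positions, signs and amplitudes of the taps, and also for basis pursuit. A random Toeplitz matrix therefore has the same recovery threshold as a matrix of independent Gaussian entries. We also prove that a block form of online linearized Bregman iteration (OLBI), which uses each sample once, follows the learning curve of independence theory and matches a filter that knows the support. With a suitable schedule it reaches any fixed accuracy at the same threshold.**

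## I. Introduction

In echo cancellation and channel estimation, an adaptive filter must learn an impulse response $\boldsymbol w_*\in\mathbb R^n$ from a scalar input $u_k$ and the output

$$f_k=\boldsymbol w_*^T\boldsymbol x_k+\varepsilon_k,\qquad \boldsymbol x_k=[u_k,u_{k-1},\dots,u_{k-n+1}]^T.\tag{1}$$

The least-mean-square (LMS) algorithm needs on the order of $n$ samples for this task [2]. For responses with only $s\ll n$ non-zero taps, Hu and Chklovskii [1] proposed OLBI:

$$\boldsymbol m_{k+1}=\boldsymbol m_k+\delta(f_k-\boldsymbol w_k^T\boldsymbol x_k)\boldsymbol x_k,\qquad \boldsymbol w_{k+1}=\operatorname{shrink}(\boldsymbol m_{k+1},\gamma),\tag{2}$$

where $\operatorname{shrink}(m,\gamma)=(|m|-\gamma)_+\operatorname{sgn}(m)$. They argued that OLBI behaves like a filter with $s$ taps. Their analysis treats $\boldsymbol x_k$ as independent of $\boldsymbol w_k$, and it supposes that $\gamma$ is large enough to keep the other taps at zero.

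On a delay line, $\boldsymbol x_k$ shares all but one of its entries with $\boldsymbol x_{k-1}$. The classical defense of the independence assumption fixes $n$ and lets $\delta\to0$ [3]. It does not apply to a sparse filter that is meant to converge in $T\ll n$ steps, before the contents of the delay line have been replaced even once.

With independent Gaussian input vectors and $s\ll n$, $l_1$ minimization has a sharp threshold [4], [5] at

$$T_*=2s\log(n/s).\tag{3}$$

Here we show that the delay line has the same threshold.

- One pass of block OLBI follows its mean recursion under an explicit condition on the threshold (Theorem 1). A tuned version reaches any fixed accuracy in about $T_*$ noiseless samples (Corollary 1).
- When the samples are reused, slightly more than $T_*$ of them give exact identification (Theorem 2).
- With slightly fewer than $T_*$ samples, exact identification fails for every value of $\gamma$ (Theorem 3).

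The true weights are deterministic throughout, so clustered supports and constant signs are allowed.

Section II defines the algorithms, and Section III compares our results with earlier ones. Section IV develops the estimates that replace the independence assumption. Section V proves the theorems, and Section VI lists what remains open.

## II. Bregman Iteration on a Delay Line

Let the $u_j$, $j\in\mathbb Z$, be independent standard Gaussians. Let the $\varepsilon_k$ be independent $N(0,\sigma_\varepsilon^2)$ variables, independent of the input. Denote the support of $\boldsymbol w_*$ by $S$, and put $s=|S|\ge1$ and $L=\log(n/s)$. The first $T$ samples give the Toeplitz matrix $X_{ki}=u_{k-i}$, with $1\le k\le T$ and $0\le i<n$. We write $\boldsymbol A=\boldsymbol X/\sqrt T$, and $\boldsymbol A_S$ for its columns in $S$.

Unless stated otherwise, we assume for a fixed $\theta>0$ that

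$$s\le n^{1-\theta},\qquad c\,sL\le T\le C\,sL.\tag{4}$$

Thus $L$ is comparable to $\log n$. The letters $c,C$ denote positive constants that depend only on fixed parameters. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, for any given sequence of systems. Unmarked norms are Euclidean or spectral.

As is usual for long filters [6], we hold the weights fixed within blocks. Divide $\{1,\dots,T\}$ into consecutive blocks $I_1,\dots,I_K$ of lengths $b_1,\dots,b_K$.

**Algorithm 1** Block OLBI

**initialize:** $\boldsymbol m_0=\boldsymbol w_0=0$.

**for** $\ell=1,\dots,K$ **do**

$$\boldsymbol m_\ell=\boldsymbol m_{\ell-1}+\kappa_\ell\boldsymbol w_{\ell-1}+\delta_\ell\sum_{k\in I_\ell}(f_k-\boldsymbol w_{\ell-1}^T\boldsymbol x_k)\boldsymbol x_k,\tag{5}$$

$$\boldsymbol w_\ell=\psi_\ell(\boldsymbol m_\ell).\tag{6}$$

**end for**

The function $\psi_\ell$ acts on each component and vanishes on $[-\gamma_\ell,\gamma_\ell]$. Taking $\kappa_\ell=0$ and $\psi_\ell=\operatorname{shrink}(\cdot,\gamma)$ gives the block form of (2). A term like $\kappa_\ell\boldsymbol w_{\ell-1}$ appears in the Bayesian online update of [7].

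The entire record consists of fewer than $n+2T$ numbers. A filter with $O(n)$ storage can therefore also reuse it.

**Algorithm 2** Linearized Bregman iteration on the stored record

**initialize:** $\boldsymbol m=\boldsymbol w=0$.

**repeat**

$$\boldsymbol m\leftarrow\boldsymbol m+\delta\boldsymbol X^T(\boldsymbol f-\boldsymbol X\boldsymbol w),\qquad \boldsymbol w\leftarrow\operatorname{shrink}(\boldsymbol m,\gamma).\tag{7}$$

One iteration of either algorithm costs $O(n\log n)$ operations by fast convolution. For $T\le n$, the matrix $\boldsymbol X$ has full row rank almost surely. If $0<\delta<\|\boldsymbol X\|^{-2}$, Algorithm 2 then converges [8] to the solution of

$$\min_{\boldsymbol X\boldsymbol w=\boldsymbol f}\Psi_\gamma(\boldsymbol w),\qquad \Psi_\gamma(\boldsymbol w)=\|\boldsymbol w\|_1+\frac{\|\boldsymbol w\|^2}{2\gamma}.\tag{8}$$

We allow $\gamma=\infty$ in (8), which is basis pursuit.

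## III. Comparison with Earlier Results

Table I lists guarantees for $l_1$ recovery from a random convolution. None of the earlier results determines the constant.

Table I. Sufficient numbers of samples.

| Reference | Samples | Systems and sampling |
|---|---|---|
| [9] | $Cs^2\log n$ | all systems at once |
| [10] | $Cs\log^2s\log^2n$ | all systems at once |
| [11] | $Cs\log^2s\log n$ | all systems at once |
| [12] | $Cs\log(en/s)$ | all systems at once, $s\le c\sqrt{n/\log n}$, randomly chosen instants |
| [13] | $Cs\log n$ | any one system, Rademacher or Steinhaus input |
| Theorems 2, 3 | $(2+\epsilon)s\log(n/s)$, sharp | any one system, $s\le n^{1-\theta}$, consecutive instants |

Existing universality theorems use independent matrix entries [14] or random signs [15]. The streaming guarantees of [16] use independent samples. To our knowledge, no sharp threshold was known for model (1).

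Our proofs build on several earlier ideas: counting pairings for Toeplitz matrices [17], tree expansions of iterative algorithms [18], dual certificates from a truncated Neumann series [19], and inexact certificates with a weak restricted isometry property [20].

The main obstacle is that $T_*$ can be a small multiple of $s\log s$. At that sample size, $\boldsymbol A_S^T\boldsymbol A_S$ need not be close to the identity for a clustered support. Lemmas 2 and 3 avoid any need for such closeness.

## IV. Correlations on a Delay Line

### A. Moments of trees

Fix a finite set $U\subset\mathbb Z$ and any positive integer $T$, and put $\nu=T/|U|$. A *fluctuation matrix* has entries

$$G_{ia}=\frac1T\sum_{k\in\mathbb Z}\beta_k(i,a)\,(u_{k-i}u_{k-a}-1_{i=a}).\tag{9}$$

The weights $\beta_k(i,a)\in[-1,1]$ are deterministic, and at most $T$ of them are non-zero for each pair $(i,a)$.

Define *tree fields* recursively.

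- A deterministic function $\mathbb Z\to[-1,1]$ is a tree field of order zero.
- A componentwise product of tree fields is a tree field, and the orders add.
- If $\boldsymbol\phi$ has order $R$, then $i\mapsto\sum_{a\in U}G_{ia}\phi_a$ has order $R+1$, for any fluctuation matrix $\boldsymbol G$.

**Lemma 1.** If $\boldsymbol\phi$ is a tree field of order $R\ge1$, then for every $i$,

$$|E[\phi_i]|\le\Big(5\max\big\{\sqrt{R/\nu},\,R/\nu\big\}\Big)^R.\tag{10}$$

**Proof.** Expand $\phi_i$ along a rooted tree with $R$ edges. The root has label $i$, every other vertex has a label in $U$, and each edge has a time. An edge with time $k$ and endpoint labels $a,a'$ contributes $u_{k-a}u_{k-a'}-1_{a=a'}$. Each term has a deterministic coefficient of magnitude at most $T^{-R}$.

By Wick's formula, the expectation of a term counts the pairings of its $2R$ inputs in which paired inputs have equal indices. Centering removes those that pair the two inputs of one edge. Each remaining pairing joins the edges into $N$ cycles of length at least two.

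Along a cycle, the input index is unchanged across a pair, and it changes by $\pm(a-a')$ along an edge. Therefore

$$\sum_{e\text{ in the cycle}}\pm(a_e-a_e')=0.\tag{11}$$

Order the vertices with parents first, and order the edges by their child endpoints. In each cycle, (11) determines the child label of the last edge from earlier labels. So there are at most $|U|^{R-N}$ labelings. Given the labels, the time of one edge determines all the times in its cycle, which leaves at most $T^N$ choices. Hence

$$|E[\phi_i]|\le\alpha_R:=\sum_{\text{pairings}}\nu^{N-R}.$$

There are $2^{j-1}(j-1)!$ ways to join $j$ edges into one cycle. With $\alpha_0=1$, for $0<y\le\nu/4$,

$$\sum_R\frac{\alpha_Ry^R}{R!}=\exp\Big(\frac\nu2\sum_{j\ge2}\frac{(2y/\nu)^j}{j}\Big)\le e^{2y^2/\nu}.$$

Taking $y=\min\{\sqrt{R\nu},\nu\}/4$ gives (10), since $4e^{1/8}<5$. ∎

A *tree polynomial* is a sum of a bounded number of tree fields, with bounded coefficients and bounded orders. Suppose that $\nu\ge cL$ and that all its terms have order at least $R\ge1$. Applying Lemma 1 to even powers of each term yields

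$$(E|\phi_i|^q)^{1/q}\le C(q/L)^{R/2},\qquad 2\le q\le L.\tag{12}$$

Next let $\boldsymbol G$ be a symmetric fluctuation matrix on $U\times U$, with $|U|\le n$. Each diagonal entry of $\boldsymbol G^R$ is a value of a tree field of order $R$. Bounding $\|\boldsymbol G\|^R$ by $\operatorname{tr}\boldsymbol G^R$ for an even $R\in[\log n,\log n+2]$, we obtain

$$(E\|\boldsymbol G\|^q)^{1/q}\le C\max\Big\{\sqrt{\tfrac{\log n}{\nu}},\ \tfrac{\log n}{\nu}\Big\},\qquad 1\le q\le\log n.\tag{13}$$

### B. False threshold crossings

Let $|U|\le2s$. Consider an error signal and its correlations with the input,

$$z_k=\sum_\ell\beta_{\ell,k}\sum_{a\in U}\phi_{\ell,a}u_{k-a},\qquad g_i=\frac1T\sum_{k=1}^Tz_ku_{k-i}.\tag{14}$$

Here $\ell$ takes a bounded number of values, the $\beta_{\ell,k}$ are bounded and deterministic, and the $\boldsymbol\phi_\ell$ are tree polynomials. Let $\boldsymbol z^0$ be obtained by keeping only their order-zero terms, and put $v=E\|\boldsymbol z^0\|^2/T^2$.

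The next lemma needs only $L\to\infty$ in place of the first condition in (4).

**Lemma 2.** Fix $\lambda,\epsilon>0$. If $\lambda^2\ge(2+\epsilon)vL$, then w.h.p.

$$\sum_{0\le i<n,\ i\notin U}(|g_i|-\lambda)_+^2\le se^{-cL}.\tag{15}$$

**Proof.** Off $U$, the vector $\boldsymbol g$ is a tree polynomial with no order-zero term. By (12) with $q$ a small multiple of $L$, there is $c_0>0$ such that

$$E(|g_i|-\lambda)_+^2\le\lambda^{2-q}E|g_i|^q\le Ce^{-2c_0L}.\tag{16}$$

Similarly, $\|\boldsymbol z\|^2/T$ is the sum over $U$ of a tree polynomial whose order-zero terms add up to $Tv$. Hence

$$E\|\boldsymbol z\|^2\le CTs,\qquad E\big|\|\boldsymbol z\|^2/T^2-v\big|\le CL^{-3/2}.\tag{17}$$

In particular, the event $\mathcal G=\{\|\boldsymbol z\|^2/T^2\le\lambda^2/((2+\epsilon/2)L)\}$ holds w.h.p.

Bound (16) is too weak to sum over all lags. We use it only for lags whose inputs have a large influence on $\boldsymbol z$. Define

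$$\omega_i=\frac1{T^2}E\Big[\sum_{k,l=1}^T\Big(\frac{\partial z_l}{\partial u_{k-i}}\Big)^2+\Big(\sum_{k=1}^T\frac{\partial z_k}{\partial u_{k-i}}\Big)^2\Big].$$

Since $\boldsymbol z$ has bounded degree, its Hermite expansion gives $E\|\nabla\boldsymbol z\|_F^2\le CE\|\boldsymbol z\|^2$. By Cauchy–Schwarz,

$$\sum_i\omega_i\le\frac2TE\|\nabla\boldsymbol z\|_F^2\le Cs.$$

So at most $Cse^{c_0L}$ lags have $\omega_i>e^{-c_0L}$. By (16), their expected contribution to (15) is at most $Cse^{-c_0L}$.

Take any other lag $i$. Let $\boldsymbol\zeta=(u_{k-i})_{k=1}^T$, let $\boldsymbol z'$ be the average of $\boldsymbol z$ over $\boldsymbol\zeta$, and put $\boldsymbol F=\boldsymbol z-\boldsymbol z'$. With derivatives taken in $\boldsymbol\zeta$, the Gaussian Poincaré inequality and integration by parts give

$$E\|\boldsymbol F\|^2\le E\|\nabla\boldsymbol F\|_F^2,\qquad E(\boldsymbol\zeta^T\boldsymbol F-\operatorname{div}\boldsymbol F)^2\le E\|\boldsymbol F\|^2+E\|\nabla\boldsymbol F\|_F^2.$$

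Thus $\|\boldsymbol F\|/T$ and $\boldsymbol\zeta^T\boldsymbol F/T$ have second moments at most $6\omega_i$. Let $\mathcal F_i$ be the event that either exceeds $1/L$ in magnitude. For Gaussian polynomials of bounded degree, any two fixed moments are comparable [21]. Markov's inequality with a large fixed moment therefore gives $P(\mathcal F_i)\le Ce^{-4L}$. It follows that $E[g_i^2;\mathcal F_i]\le Ce^{-2L}$.

On $\mathcal G\setminus\mathcal F_i$, for large $L$,

$$|g_i|\le\frac{|\boldsymbol\zeta^T\boldsymbol z'|}{T}+\frac1L,\qquad \frac{\|\boldsymbol z'\|^2}{T^2}\le\frac{\lambda^2}{(2+\epsilon/3)L}.$$

Because $\boldsymbol\zeta$ is independent of $\boldsymbol z'$, the Gaussian tail bound gives

$$E[(|g_i|-\lambda)_+^2;\ \mathcal G\setminus\mathcal F_i]\le Ce^{-(1+\epsilon/7)L}.$$

Summing over at most $n=se^L$ lags and applying Markov's inequality proves (15). ∎

### C. Conditioning

We use three known facts. The first is decoupling. If $Q$ is bilinear, $\Phi$ is convex and $\boldsymbol u'$ is an independent copy of $\boldsymbol u$, then

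$$E\,\Phi\big(Q(\boldsymbol u,\boldsymbol u)-EQ(\boldsymbol u,\boldsymbol u)\big)\le E\,\Phi\big(Q(\boldsymbol u,\boldsymbol u')+Q(\boldsymbol u',\boldsymbol u)\big).\tag{18}$$

This follows from Jensen's inequality and the substitution $(\boldsymbol u\pm\boldsymbol u')/\sqrt2$.

The second is the noncommutative Khintchine inequality [22]. For symmetric $d\times d$ matrices $\boldsymbol C_j$ and integers $q\ge1$,

$$E\operatorname{tr}\Big(\sum_ju_j\boldsymbol C_j\Big)^{2q}\le d\,(2q)^q\Big\|\sum_j\boldsymbol C_j^2\Big\|^q.\tag{19}$$

The third is due to Krahmer, Mendelson and Rauhut [10, Theorem 3.1 and Section 4]. Let $\mathcal M$ be a set of matrices containing zero, and let $\Gamma(\mathcal M)$ be its Talagrand $\gamma_2$ functional in the spectral norm. For a standard Gaussian vector $\boldsymbol\zeta$,

$$E\sup_{\boldsymbol M\in\mathcal M}\big|\|\boldsymbol M\boldsymbol\zeta\|^2-\|\boldsymbol M\|_F^2\big|\le C\,\Gamma(\mathcal M)\Big(\Gamma(\mathcal M)+\sup_{\boldsymbol M\in\mathcal M}\|\boldsymbol M\|_F\Big).\tag{20}$$

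Define $\boldsymbol V_{\boldsymbol h}$ by $\boldsymbol V_{\boldsymbol h}\boldsymbol u=\boldsymbol A\boldsymbol h$, so that $\|\boldsymbol V_{\boldsymbol h}\|_F=\|\boldsymbol h\|$. Let $\mathcal H_d$ be the set of $d$-sparse vectors in the unit ball. Their estimate for circulant matrices, applied at size $n+T$, gives

$$\Gamma\{\boldsymbol V_{\boldsymbol h}:\boldsymbol h\in\mathcal H_d\}\le C\sqrt{d/T}\,\log^2n.\tag{21}$$

Transposition preserves $\Gamma$. Multiplication by a fixed matrix increases $\Gamma$ by at most the norm of that matrix.

**Lemma 3.** W.h.p. the smallest singular value of $\boldsymbol A_S$ is at least $c$.

**Proof.** We build the input from a bounded number of independent pieces. Each piece reduces the expected number of small singular values by a power of $n$.

*Step 1: moment bounds.* Write $\boldsymbol A_S=\sum_ju_j\boldsymbol B_j$. Then

$$\sum_j\boldsymbol B_j^T\boldsymbol B_j=\boldsymbol I,\qquad\sum_j\boldsymbol B_j\boldsymbol B_j^T=(s/T)\boldsymbol I.$$

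For a matrix $\boldsymbol H$ with $T$ rows, put $\Lambda(\boldsymbol H)=\|\sum_j\boldsymbol B_j^T\boldsymbol H\boldsymbol H^T\boldsymbol B_j\|$. We claim that, for any fixed orthogonal projection $\boldsymbol\Pi$ and $1\le q\le\log n$,

$$(E\|\boldsymbol A_S\|^{2q})^{1/q}\le C,\qquad (E\Lambda(\boldsymbol\Pi\boldsymbol A_S)^q)^{1/q}\le C/L.\tag{22}$$

The first bound follows from (13). For the second, let $N(\boldsymbol y)$ be the supremum of $\|\boldsymbol V_{\boldsymbol h}^T\boldsymbol y\|$ over unit vectors $\boldsymbol h$ supported on $S$. Then $\Lambda(\boldsymbol H)$ is at most the sum of $N^2$ over the columns of $\boldsymbol H$.

For $\boldsymbol\zeta\sim N(0,\boldsymbol I_T)$, the quantity $N(\boldsymbol\zeta)^2$ is the norm of the $S\times S$ matrix with entries $T^{-1}\sum_k\zeta_{k-a}\zeta_{k-a'}$, where both subscripts are restricted to $\{1,\dots,T\}$. This is the identity plus a fluctuation matrix, so (13) bounds its moments. By Jensen's inequality, replacing $\boldsymbol\zeta$ with $\boldsymbol\Pi\boldsymbol\zeta$ does not increase them. Each of the $s$ columns of $\boldsymbol\Pi\boldsymbol A_S$ is distributed as $\boldsymbol\Pi\boldsymbol\zeta/\sqrt T$, and (22) follows.

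*Step 2: counting eigenvalues.* Let $\boldsymbol W$ be a fixed $s\times d$ matrix with orthonormal columns, and put

$$\boldsymbol Z=\boldsymbol W^T\big(\boldsymbol A_S^T\boldsymbol\Pi\boldsymbol A_S-E[\boldsymbol A_S^T\boldsymbol\Pi\boldsymbol A_S]\big)\boldsymbol W.$$

Apply (18), and then apply (19) in $\boldsymbol u'$ with $\boldsymbol C_j=\boldsymbol F_j+\boldsymbol F_j^T$, where $\boldsymbol F_j=\boldsymbol W^T\boldsymbol A_S^T\boldsymbol\Pi\boldsymbol B_j\boldsymbol W$. Since $\boldsymbol C_j^2\preceq2\boldsymbol F_j\boldsymbol F_j^T+2\boldsymbol F_j^T\boldsymbol F_j$,

$$\Big\|\sum_j\boldsymbol C_j^2\Big\|\le\frac{2s}{T}\|\boldsymbol A_S\|^2+2\Lambda(\boldsymbol\Pi\boldsymbol A_S).$$

Thus $E\operatorname{tr}\boldsymbol Z^{2q}\le d(Cq/L)^q$. Choosing $q$ to be a small multiple of $L$ gives

$$E\,\#\{\text{eigenvalues of }\boldsymbol Z\text{ at most }-1/2\}\le d\,n^{-c_1}.\tag{23}$$

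The constant $c_1$ does not depend on $\boldsymbol\Pi$ or $\boldsymbol W$.

*Step 3: adding the pieces.* By (22), there is $C_0$ such that $\|\boldsymbol A_S\|\le C_0$ w.h.p. Put $J=\lceil2/c_1\rceil$ and $\rho=1/(80(C_0+1)^2)$. Take $t_j=t_0\rho^j$ with $\sum_{j=0}^Jt_j^2=1$. For independent copies $\boldsymbol A^{(j)}$ of $\boldsymbol A_S$, let

$$\boldsymbol H_j=\sum_{i\le j}t_i\boldsymbol A^{(i)}.$$

Then $\boldsymbol H_J$ is distributed as $\boldsymbol A_S$. Let $\mathcal W_j$ be the span of the right singular vectors of $\boldsymbol H_j$ with singular value at most $t_j/8$. Let $\mathcal G_j$ be the event that $\|\boldsymbol A^{(i)}\|\le C_0$ and $\Lambda(\boldsymbol H_i)\le L^{-1/2}$ for all $i\le j$. By (22), $\mathcal G_J$ holds w.h.p.

Condition on the pieces up to $j$, assume $\mathcal G_j$, and write $\boldsymbol A'=\boldsymbol A^{(j+1)}$. Let $\boldsymbol I-\boldsymbol\Pi$ project onto the left singular vectors of $\boldsymbol H_j$ with singular value above $t_{j+1}/8$. Then

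$$\|\boldsymbol\Pi\boldsymbol H_j\|\le t_{j+1}/8,\qquad \boldsymbol I-\boldsymbol\Pi\preceq64\,t_{j+1}^{-2}\boldsymbol H_j\boldsymbol H_j^T.$$

The second relation and the bound on $\Lambda(\boldsymbol H_j)$ imply $E[\boldsymbol A'^T\boldsymbol\Pi\boldsymbol A']\succeq\frac34\boldsymbol I$ for large $n$.

On $\mathcal G_{j+1}$, every unit vector $\boldsymbol h\in\mathcal W_{j+1}$ satisfies

$$\|\boldsymbol\Pi\boldsymbol A'\boldsymbol h\|\le1/4,\qquad\|\boldsymbol H_j\boldsymbol h\|\le(C_0+1)t_{j+1}.$$

Let $\boldsymbol h^0$ be its projection onto $\mathcal W_j$. The second inequality gives $\|\boldsymbol h-\boldsymbol h^0\|\le1/(10(C_0+1))$. Consequently $\|\boldsymbol h^0\|\ge0.9$, and $\|\boldsymbol\Pi\boldsymbol A'\boldsymbol h^0\|\le0.35\le\|\boldsymbol h^0\|/2$.

So $\mathcal W_j$ contains a subspace of dimension $\dim\mathcal W_{j+1}$ on which the quadratic form of $\boldsymbol A'^T\boldsymbol\Pi\boldsymbol A'$ lies at least $1/2$ below its mean. By (23),

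$$E[\dim\mathcal W_{j+1};\mathcal G_{j+1}]\le n^{-c_1}E[\dim\mathcal W_j;\mathcal G_j].$$

Hence $E[\dim\mathcal W_J;\mathcal G_J]\le1/n$. The lemma follows with $c=t_J/8$. ∎

**Lemma 4.** W.h.p., all $\boldsymbol h\in\mathbb R^n$ satisfy

$$\|\boldsymbol h\|\le C\|\boldsymbol A\boldsymbol h\|+\frac{C\log^2n}{\sqrt s}\|\boldsymbol h_{S^c}\|_1.\tag{24}$$

**Proof.** Since $T\ge c\log n$, all columns of $\boldsymbol A$ have norm at most $C$ w.h.p. Lemma 3 then gives $\|\boldsymbol h\|\le C\|\boldsymbol A\boldsymbol h\|+C\|\boldsymbol h_{S^c}\|_1$. This proves (24) if $s<2\log^4n$.

Otherwise put $d=\lfloor s/\log^4n\rfloor$, so that the right side of (21) tends to zero. By (20), w.h.p. $\|\boldsymbol A\boldsymbol y\|^2/\|\boldsymbol y\|^2\in[\frac12,2]$ for all non-zero $d$-sparse $\boldsymbol y$.

In the following suprema, $\boldsymbol y$ ranges over the vectors of $\mathcal H_d$ that vanish on $S$. For these, $E[\boldsymbol A_S^T\boldsymbol A\boldsymbol y]=0$. Applying (18), and then (20) in $\boldsymbol u'$, we find

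$$E\sup\|\boldsymbol A_S^T\boldsymbol A\boldsymbol y\|\le2E\sup\|\boldsymbol A_S^T\boldsymbol V_{\boldsymbol y}\boldsymbol u'\|\le o(1)E\|\boldsymbol A_S\|+CE\sup\|\boldsymbol A_S^T\boldsymbol V_{\boldsymbol y}\|_F.$$

Summing over the columns of $\boldsymbol A_S$ and applying (20) to the transposed family gives

$$E\sup\|\boldsymbol A_S^T\boldsymbol V_{\boldsymbol y}\|_F^2\le\frac sTE\sup\|\boldsymbol V_{\boldsymbol y}^T\boldsymbol\zeta\|^2\le\frac CL.$$

Thus the cross terms tend to zero uniformly. Together with Lemma 3, this shows that w.h.p. $\|\boldsymbol A\boldsymbol h'\|\ge c\|\boldsymbol h'\|$ whenever $\boldsymbol h'$ has at most $d$ non-zero entries outside $S$.

Split $\boldsymbol h_{S^c}$ into groups $\boldsymbol h^1,\boldsymbol h^2,\dots$ of $d$ entries, in decreasing order of magnitude. Then $\sum_{j\ge2}\|\boldsymbol h^j\|\le\|\boldsymbol h_{S^c}\|_1/\sqrt d$, and

$$c\|\boldsymbol h_S+\boldsymbol h^1\|\le\|\boldsymbol A\boldsymbol h\|+\sqrt2\sum_{j\ge2}\|\boldsymbol h^j\|.$$

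The triangle inequality now gives (24). ∎

## V. Convergence Analysis

### A. One-pass performance

Independence theory replaces $\sum_{k\in I_\ell}\boldsymbol x_k\boldsymbol x_k^T$ by its mean and drops the noise, as in [1, Section V-C]. Starting from zero, this gives the mean recursion

$$\bar{\boldsymbol m}_\ell=\bar{\boldsymbol m}_{\ell-1}+\kappa_\ell\bar{\boldsymbol w}_{\ell-1}+\delta_\ell b_\ell(\boldsymbol w_*-\bar{\boldsymbol w}_{\ell-1}),\qquad\bar{\boldsymbol w}_\ell=\psi_\ell(\bar{\boldsymbol m}_\ell).\tag{25}$$

Its square deviation, and the variance that it predicts for the accumulator of a zero tap, are

$$D_\ell=\|\bar{\boldsymbol w}_\ell-\boldsymbol w_*\|^2,\qquad v_\ell=\sum_{j\le\ell}\delta_j^2b_j(D_{j-1}+\sigma_\varepsilon^2).$$

Let $\boldsymbol w_\ell^{\rm or}$ denote the oracle filter, which runs Algorithm 1 with the weights outside $S$ held at zero.

**Theorem 1.** Assume (4), $\|\boldsymbol w_*\|_\infty\le1$, $\sigma_\varepsilon^2\le Cs$, $0<\delta_\ell\le C/T$ and $|\kappa_\ell|\le C$. Fix $K$, $\epsilon>0$, the thresholds $\gamma_\ell>0$, and Lipschitz functions $\psi_\ell$. Suppose each $\psi_\ell$ is infinitely differentiable outside a finite set, from which the values $\bar m_{\ell,a}$, $a\in S$, stay at distance at least $c$. If

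$$\gamma_\ell^2\ge(2+\epsilon)v_\ell\log(n/s),\qquad\ell=1,\dots,K,\tag{26}$$

then for every fixed $r>0$, w.h.p. and for all $\ell\le K$,

$$\|\boldsymbol w_\ell-\bar{\boldsymbol w}_\ell\|^2\le\frac s{\sqrt L},\qquad\|\boldsymbol w_\ell-\boldsymbol w_\ell^{\rm or}\|^2\le\frac s{L^r},\qquad|\operatorname{supp}\boldsymbol w_\ell\setminus S|\le\frac s{L^r}.\tag{27}$$

**Proof.** We first represent the noise by taps beyond the end of the filter. Put $S'=\{n+T,n+2T,\dots,n+sT\}$ and

$$\varepsilon_k=\sigma_\varepsilon s^{-1/2}\sum_{a\in S'}u_{k-a}.$$

These inputs are all distinct and do not occur in $\boldsymbol X$, so the noise has the required law. Set $U=S\cup S'$.

Fix an integer $p>8K+r+2$. Define a surrogate filter $(\tilde{\boldsymbol m}_\ell,\tilde{\boldsymbol w}_\ell)$ by (5), with (6) modified as follows. Off $S$ its weights are zero. At $a\in S$, the function $\psi_\ell$ is replaced by its Taylor polynomial of degree $p-1$ at $\bar m_{\ell,a}$. The Taylor error at a point $m$ is at most $C|m-\bar m_{\ell,a}|^p$. This follows from smoothness near $\bar m_{\ell,a}$ and from the Lipschitz bound elsewhere.

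The matrix $\delta_\ell\sum_{k\in I_\ell}u_{k-i}u_{k-a}$ equals $\delta_\ell b_\ell1_{i=a}$ plus a bounded multiple of a fluctuation matrix. By induction, $\tilde{\boldsymbol m}_\ell-\bar{\boldsymbol m}_\ell$ and $\tilde{\boldsymbol w}_\ell-\bar{\boldsymbol w}_\ell$ are therefore tree polynomials with no order-zero term. From (12),

$$E\|\tilde{\boldsymbol w}_\ell-\bar{\boldsymbol w}_\ell\|^2\le Cs/L,\qquad E\|\psi_\ell(\tilde{\boldsymbol m}_\ell)_S-\tilde{\boldsymbol w}_\ell\|^2\le Cs/L^p.\tag{28}$$

Off $S$, the vector $\tilde{\boldsymbol m}_\ell$ has the form $\boldsymbol g$ in (14). The error signal is $z_k=T\delta_j(f_k-\tilde{\boldsymbol w}_{j-1}^T\boldsymbol x_k)$ for $k\in I_j$, $j\le\ell$, and zero afterwards. Its parameter $v$ is $v_\ell$.

Put $\lambda_\ell=\gamma_\ell\sqrt{(2+\epsilon/2)/(2+\epsilon)}$ and $\eta^2=sL^{1-p}$. Lemma 2 and (28) show that w.h.p.

$$\sum_{i\notin S}(|\tilde m_{\ell,i}|-\lambda_\ell)_+^2\le\eta^2,\qquad\|\psi_\ell(\tilde{\boldsymbol m}_\ell)_S-\tilde{\boldsymbol w}_\ell\|\le\eta.\tag{29}$$

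Also, by (20), (21) and Markov's inequality, w.h.p.

$$\|\boldsymbol X\boldsymbol h\|^2\le T\log^4n\,\|\boldsymbol h\|^2\quad\text{for all }2s\text{-sparse }\boldsymbol h.\tag{30}$$

We now compare the two filters on these events. Let $\Delta_\ell$ be the norm of the $s$ largest entries of $\boldsymbol m_\ell-\tilde{\boldsymbol m}_\ell$, and let $N_\ell$ count the $i\notin S$ with $|m_{\ell,i}|>\gamma_\ell$. We prove by induction that

$$\Delta_\ell+\eta\le(C\log^4n)^\ell\eta.\tag{31}$$

This holds for $\ell\le1$, where $\Delta_\ell=0$. Suppose it holds at $\ell\ge1$. By (29),

$$\min\{N_\ell,s\}(\gamma_\ell-\lambda_\ell)^2\le(\Delta_\ell+\eta)^2=o(s).$$

Hence $N_\ell\le C(\Delta_\ell+\eta)^2<s$, and $\boldsymbol w_\ell-\tilde{\boldsymbol w}_\ell$ is $2s$-sparse. The Lipschitz property and (29) give $\|\boldsymbol w_\ell-\tilde{\boldsymbol w}_\ell\|\le C(\Delta_\ell+\eta)$. Subtracting the two updates (5) and using (30), we obtain

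$$\Delta_{\ell+1}\le\Delta_\ell+C\log^4n\,\|\boldsymbol w_\ell-\tilde{\boldsymbol w}_\ell\|,$$

which completes the induction.

By the choice of $p$, both $N_\ell$ and $\|\boldsymbol w_\ell-\tilde{\boldsymbol w}_\ell\|^2$ are $o(s/L^r)$. The same comparison, restricted to $S$, applies to the oracle filter. We may assume $r\ge1$, and then (28) gives (27). ∎

When $\sigma_\varepsilon^2$ is of order $s$, least squares on the known support has square deviation of order $s/L$. The second bound in (27) is much smaller, so the cost of not knowing the support is negligible.

*Example.* Let the non-zero taps be $\pm1$. Use the block form of (2) with equal lengths $b$, step $\delta=1/b$ and a half-integer threshold $\gamma$. On $S$, the values $|\bar m_{\ell,a}|$ are $1,2,\dots,\gamma+\frac12,\gamma+1$. They avoid the corner of the shrinkage, and $\bar{\boldsymbol w}_K=\boldsymbol w_*$ at $K=\gamma+\frac32$. Condition (26) holds if

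$$T\ge(2+\epsilon)(K/\gamma)^2(s+\sigma_\varepsilon^2)\log(n/s).$$

Without noise, this bound approaches $T_*$ as $\gamma$ grows and $\epsilon$ decreases. Unequal amplitudes need a schedule.

**Corollary 1.** Let $s\le n^{1-\theta}$, $\|\boldsymbol w_*\|_\infty\le1$ and $\sigma_\varepsilon^2\le Cs$. Fix $\epsilon,\tau\in(0,1)$. Algorithm 1 can be tuned, using only $n$, $\sigma_\varepsilon^2$ and the unordered tap magnitudes, so that w.h.p.

$$T\le(2+\epsilon)\Big(s+\frac{\sigma_\varepsilon^2}{\tau^2}\Big)\log\frac ns,\qquad\|\boldsymbol w_K-\boldsymbol w_*\|^2\le\sum_{|w_{*,a}|<\tau}w_{*,a}^2+o(s).$$

**Proof.** Take a small $\epsilon'>0$ and put $\rho=1+\epsilon'$. Let $K$ be the least integer with $\rho^{1-K}\le\tau$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to zero on $[0,1]$ and to one on $[\rho,\infty)$. Define $\kappa_\ell$ by $\sum_{j\le\ell}\kappa_j=\rho^{2\ell}$, and set

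$$\gamma_\ell=\rho^\ell,\qquad\psi_\ell(m)=\rho^{-2\ell}m\,\chi(|m|/\gamma_\ell),\qquad\delta_\ell=\kappa_\ell/b_\ell.$$

Then $\bar{\boldsymbol m}_\ell=\rho^{2\ell}\boldsymbol w_*$, whatever the block lengths. Therefore

$$D_\ell\le\sum_{|w_{*,a}|<\rho^{1-\ell}}w_{*,a}^2.$$

Summing over $\ell$ for each tap separately gives $\sum_\ell\kappa_\ell D_{\ell-1}\le\rho^4s$. Now choose

$$b_\ell=\big\lceil(2+\epsilon')L\kappa_\ell\big(D_{\ell-1}+\sigma_\varepsilon^2+\epsilon's\rho^{-2K}\big)\big\rceil.$$

All hypotheses of Theorem 1 hold. Since $\rho^{2K}\le\rho^4/\tau^2$, the total length is at most $(2+\epsilon')(\rho^4+\epsilon')(s+\sigma_\varepsilon^2/\tau^2)L+K$. This proves the claim for small $\epsilon'$. ∎

### B. Exact identification

**Theorem 2.** Fix $\epsilon\in(0,1]$. Let $\boldsymbol w_*$ have $s$ non-zero entries, and let

$$T=\lceil(2+\epsilon)s\log(n/s)\rceil,\qquad10\|\boldsymbol w_*\|_\infty/\epsilon\le\gamma\le\infty.$$

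(a) If $s\le n^{1-\theta}$, then w.h.p. every $\boldsymbol w$ with $\Psi_\gamma(\boldsymbol w)\le\Psi_\gamma(\boldsymbol w_*)$ satisfies

$$\|\boldsymbol w-\boldsymbol w_*\|\le C\log^2n\,\|\boldsymbol A(\boldsymbol w-\boldsymbol w_*)\|.\tag{32}$$

In particular, without noise, $\boldsymbol w_*$ is the unique solution of (8), for this $T$ and every larger one.

(b) Suppose only that $n/s\to\infty$. For finite $\gamma$ and every fixed $r$, the noiseless solution of (8) is w.h.p. within $\gamma\sqrt s\,L^{-r}$ of $\boldsymbol w_*$.

**Proof.** Put $\boldsymbol\phi=(\operatorname{sgn}\boldsymbol w_*+\boldsymbol w_*/\gamma)_S$ and $\boldsymbol G=\boldsymbol A_S^T\boldsymbol A_S-\boldsymbol I$. For a fixed integer $p$, define

$$\boldsymbol z=\boldsymbol X_S\sum_{j=0}^{p-1}(-\boldsymbol G)^j\boldsymbol\phi,\qquad\boldsymbol g=\boldsymbol X^T\boldsymbol z/T.$$

Then $\boldsymbol g_S=\boldsymbol\phi-(-\boldsymbol G)^p\boldsymbol\phi$. By (12), $E\|\boldsymbol g_S-\boldsymbol\phi\|^2\le Cs/L^p$.

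The pair $\boldsymbol z,\boldsymbol g$ has the form (14), with $U=S$ and $v=\|\boldsymbol\phi\|^2/T$. Since

$$2vL\le\frac{2(1+\epsilon/10)^2}{2+\epsilon}<1,$$

Lemma 2 applies with some fixed $\lambda<1$. Hence w.h.p. there is a vector $\boldsymbol g'$ such that

$$\boldsymbol g'_S=\boldsymbol\phi,\qquad\|\boldsymbol g'_{S^c}\|_\infty\le\lambda,\qquad\|\boldsymbol g-\boldsymbol g'\|\le\eta:=\sqrt s\,L^{(1-p)/2}.$$

By (17), we also have $\|\boldsymbol z\|\le C\sqrt{Ts}$ w.h.p. So $|\boldsymbol g^T\boldsymbol h|\le C\sqrt s\|\boldsymbol A\boldsymbol h\|$ for all $\boldsymbol h$.

Let $\boldsymbol h=\boldsymbol w-\boldsymbol w_*$, where $\Psi_\gamma(\boldsymbol w)\le\Psi_\gamma(\boldsymbol w_*)$. Convexity gives

$$0\ge\boldsymbol\phi^T\boldsymbol h_S+\|\boldsymbol h_{S^c}\|_1+\frac{\|\boldsymbol h\|^2}{2\gamma}\ge\boldsymbol g'^T\boldsymbol h+(1-\lambda)\|\boldsymbol h_{S^c}\|_1+\frac{\|\boldsymbol h\|^2}{2\gamma}.$$

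Therefore

$$(1-\lambda)\|\boldsymbol h_{S^c}\|_1+\frac{\|\boldsymbol h\|^2}{2\gamma}\le\eta\|\boldsymbol h\|+C\sqrt s\|\boldsymbol A\boldsymbol h\|.\tag{33}$$

So far we have used only $L\to\infty$. When $\boldsymbol A\boldsymbol h=0$, (33) gives $\|\boldsymbol h\|\le2\gamma\eta$. Taking $p$ large proves (b).

For (a), take $p=6$ and substitute (33) into (24):

$$\|\boldsymbol h\|\le C\log^2n\,\|\boldsymbol A\boldsymbol h\|+CL^{-5/2}\log^2n\,\|\boldsymbol h\|.$$

The last coefficient tends to zero, which proves (32). Additional noiseless samples only add constraints that $\boldsymbol w_*$ satisfies. ∎

### C. Sharpness of the threshold

**Theorem 3.** Fix $\epsilon\in(0,1)$. Let $\boldsymbol w_*$ have $s\le n^{1-\theta}$ non-zero entries, and let $\sigma_\varepsilon=0$. If $T\le(2-\epsilon)s\log(n/s)$, then w.h.p. there is no $\gamma\in(0,\infty]$ for which $\boldsymbol w_*$ solves (8).

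**Proof.** Put $\boldsymbol\phi=\operatorname{sgn}\boldsymbol w_*$. It suffices to find $\boldsymbol h$, supported off $S$, with

$$\boldsymbol X\boldsymbol h=\boldsymbol X\boldsymbol\phi,\qquad\|\boldsymbol h\|_1<s.\tag{34}$$

Indeed, $\boldsymbol h-\boldsymbol\phi$ is then a feasible direction, along which $\Psi_\gamma$ has derivative $\|\boldsymbol h\|_1-s-\|\boldsymbol w_*\|_1/\gamma<0$. Deleting rows preserves (34), so we may take $T=\lfloor(2-\epsilon)sL\rfloor$.

Let $\alpha=\epsilon/8$ and $n'=\lceil ne^{-\alpha L}\rceil$, so that $n'/T\to\infty$. The lags contain at least $e^{\alpha L}/2$ disjoint intervals of length $n'$. Each tap is within distance $T$ of at most three of them. Choose an interval for which the set $S_0$ of such nearby taps has $|S_0|\le6se^{-\alpha L}$. Let $\mathcal I$ be this interval with $S$ removed.

The vector $\boldsymbol y=\boldsymbol X\boldsymbol\phi_{S\setminus S_0}$ is independent of the columns $\boldsymbol X_i$, $i\in\mathcal I$. By (17) and Markov's inequality, w.h.p.

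$$\|\boldsymbol y\|^2=(1+o(1))Ts,\qquad\|\boldsymbol X\boldsymbol\phi-\boldsymbol y\|^2\le Ts\,n^{-c}.\tag{35}$$

Condition on $\boldsymbol y$, and put $\hat{\boldsymbol y}=\boldsymbol y/\|\boldsymbol y\|$ and $\lambda^2=2(1-2\alpha)L$. For $i\in\mathcal I$, let $\chi_i$ be the indicator of $\hat{\boldsymbol y}^T\boldsymbol X_i>\lambda$. Its mean $P_\lambda$ is a standard Gaussian tail probability, so $M:=|\mathcal I|P_\lambda\ge Te^{\alpha L/2}$ for large $n$. Define

$$N=\sum_{i\in\mathcal I}\chi_i,\qquad\boldsymbol Y=\sum_{i\in\mathcal I}\chi_i\boldsymbol X_i.$$

Then $EN=M$ and $E\boldsymbol Y=M\lambda'\hat{\boldsymbol y}$, for a deterministic $\lambda'\ge\lambda$.

Cut the interval into groups of at most $T$ consecutive lags, all of length $T$ except the last. Non-adjacent groups are independent. By (13), the submatrix $\boldsymbol X_B$ of a group $B$ satisfies $(E\|\boldsymbol X_B\|^{2q})^{1/q}\le CT\log n$ at $q=\log n$. Since $P_\lambda\ge n^{-2}$, Hölder's inequality gives $E[\|\boldsymbol X_B\|^2\chi_i]\le CP_\lambda T\log n$. Consequently,

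$$\operatorname{Var}N\le3TM,\qquad E\|\boldsymbol Y-E\boldsymbol Y\|^2\le3\sum_B\sum_{i\in B\cap\mathcal I}E[\|\boldsymbol X_B\|^2\chi_i]\le CTM\log n.$$

Set $h_i^0=\|\boldsymbol y\|\chi_i/(M\lambda')$ on $\mathcal I$, and zero elsewhere. Chebyshev's inequality and (35) show that w.h.p.

$$\|\boldsymbol h^0\|_1\le(1+o(1))\frac{\sqrt{Ts}}{\lambda}\le(1+o(1))\,s\sqrt{\frac{2-\epsilon}{2-\epsilon/2}}.$$

They also show that the residual $\boldsymbol e=\boldsymbol X(\boldsymbol\phi-\boldsymbol h^0)$ has norm at most $\sqrt{Ts}\,n^{-c}=o(s)$.

It remains to remove this residual. With the roles of times and lags exchanged, $\boldsymbol X_{S^c}\boldsymbol X_{S^c}^T/(n-s)-\boldsymbol I$ is a fluctuation matrix with $\nu=(n-s)/T\ge n^c$. By (13), its norm is below $1/2$ w.h.p. The minimum-norm solution of $\boldsymbol X_{S^c}\boldsymbol h^1=\boldsymbol e$ therefore obeys

$$\|\boldsymbol h^1\|_1\le\sqrt{n-s}\,\|\boldsymbol h^1\|\le\sqrt2\|\boldsymbol e\|=o(s).$$

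Hence $\boldsymbol h=\boldsymbol h^0+\boldsymbol h^1$ satisfies (34). ∎

## VI. Conclusion

We determined the number of samples that linearized Bregman iteration needs on a tapped delay line. For every system with $s\le n^{1-\theta}$ non-zero taps it is $2s\log(n/s)$ to leading order, the same as with independent Gaussian input vectors. For block OLBI, we proved the oracle behavior and the mean learning curve anticipated in [1], with condition (26) specifying how large the threshold should be.

The results are asymptotic and concern white Gaussian input. Theorem 3 is a converse for program (8), and it does not cover every conceivable estimator. Theorem 1 uses a fixed number of blocks, and it requires that the corner of the shrinkage be rounded or avoided by the mean recursion. The sharp constant for the sample-by-sample recursion (2) remains open, as do the cases of colored input and of exact identification at $s=n^{1-o(1)}$.
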